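# A Characterization of Multi-Observation Elicitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses that score a prediction against several independent observations make it possible to regress directly on statistics such as the variance. We determine which statistics admit such a loss, among all real-valued analytic functions of finitely many expectations on a compact convex domain. A bounded loss exists if and only if no point of the domain lies in the Zariski closures of infinitely many level sets. Algebraic level sets therefore suffice outside a null set, on which ties are unavoidable. We also resolve an open problem of Frongillo, Mehta, Morgan and Waggoner by giving a loss for the upper confidence bound that works for every distribution with finite variance. It uses three observations, and no loss can use fewer.

## 1. Introduction

To fit a conditional statistic by empirical risk minimization (ERM), one needs a loss that *elicits* it: the expected loss must be uniquely minimized at the value of the statistic. For a traditional loss $\ell(r,y)$, the possibilities are well understood. A continuous, nowhere locally constant, real-valued statistic is elicitable exactly when its level sets are convex (Lambert et al., 2008; Steinwart et al., 2014).

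Casalaina-Martin et al. (2017) enlarged this class with *multi-observation* losses $\ell(r,y_1,\dots,y_m)$, and Frongillo et al. (2018) showed how to run ERM with them on ordinary $(x,y)$ data. The counterpart of the convexity criterion has been missing. Polynomials in the distribution and their ratios were known to be elicitable, and algebraic level sets were known to be necessary under regularity conditions. Many familiar statistics involve a square root and fall between these two results.

The upper confidence bound (UCB) $\mu+\lambda\sigma$, where $\mu$ is the mean and $\sigma$ the standard deviation, shows the difficulty. It solves $(r-\mu)^2=\lambda^2\sigma^2$, but so does $\mu-\lambda\sigma$. Frongillo et al. (2018) handled this spurious root by restricting the reports and distributions, and asked for a loss without such restrictions. For a general algebraic statistic there can be many spurious roots, and they can cross the true one as the distribution varies.

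**Contributions.** Our main result (§3) is a necessary and sufficient condition for an analytic statistic to be elicited by a bounded loss with finitely many observations. Finitely many spurious roots are never an obstacle, however they cross. The only obstacle is a *base point*, a distribution at which infinitely many reports are spurious roots. We construct a single loss whose minimizer is correct and unique away from base points. At a base point, we show that every bounded consistent loss has an interval of minimizers.

In §4 we settle the UCB problem with an explicit three-observation loss and a matching lower bound. In §5 we show that two features of the single-observation theory do not carry over. Nonconvex losses can be unavoidable, and our criterion fails for merely continuous statistics.

**Applications.** The losses in our characterization are bounded and Lipschitz, as the general excess risk bound of Frongillo et al. (2018) requires. Their regression method thus extends to skewness, correlation and Cornish–Fisher approximations of value-at-risk, for bounded outcomes with variances bounded below. The criterion also separates statistics that look interchangeable. The Sharpe ratio $\mu/\sigma$ is elicitable, while the regularized ratio $\mu/(\sigma+\varepsilon)$ admits no bounded loss with any number of observations.

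## 2. Background: Elicitation and Polynomials

Let $\mathcal P$ be a convex set of distributions on an outcome space $\mathcal Y$. A *property* is a map $\Gamma:\mathcal P\to\mathbb R$. For an $m$-observation loss $\ell$, write
$$L(r,P)=\mathbb E\,\ell(r,Y_1,\dots,Y_m),\qquad Y_1,\dots,Y_m\text{ i.i.d. from }P.$$

**Definition 1 (Elicitation).** The loss is *consistent* for $\Gamma$ if $\Gamma(P)$ minimizes $L(\cdot,P)$ for every $P\in\mathcal P$. It *elicits* $\Gamma$ if this minimizer is always unique.

This is direct elicitation. There is no link function, and identifiability is not required.

**Losses as polynomials.** On mixtures of finitely many fixed distributions, $L(r,\cdot)$ is a polynomial of degree at most $m$ in the mixture weights. Conversely, let $p=\mathbb E_P\phi(Y)$ for some $\phi:\mathcal Y\to\mathbb R^n$. Any function of $(r,p)$ that is a polynomial of degree at most $m$ in $p$ is an expected $m$-observation loss, through the substitution
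$$p_{i_1}\cdots p_{i_k}\ \longmapsto\ \phi_{i_1}(y_1)\cdots\phi_{i_k}(y_k).\tag{1}$$

**Earlier results.** Casalaina-Martin et al. (2017) show that sums of products of expectations are elicitable. They also show that the level sets of a property identifiable with $m$ observations are zero sets of polynomials of degree at most $m$. Han et al. (2025) give losses for Choquet integrals with polynomial distortions and for higher-order Gini coefficients, which are ratios of polynomials in $P$.

In approximation theory, Henrion et al. (2023) study functions that are partial minimizers of polynomials. They represent algebraic functions that have no spurious roots, and they select between two polynomial branches using a tilted quartic. The explicit losses in Example 5 and Theorem 7 have the same two-well shape. Throughout, we build a loss by integrating its derivative in the report, a method due to Osband (1985).

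## 3. The Characterization

We work under the following assumption.

> **(A1)** The map $\phi:\mathcal Y\to\mathbb R^n$ is bounded and measurable, and $K=\{\mathbb E_P\phi:P\in\mathcal P\}$ is compact with nonempty interior. The property is a nonconstant function $\Gamma(p)$ of $p=\mathbb E_P\phi$ that is real analytic on a neighborhood of $K$.

For finite $\mathcal Y$, one can take $\phi$ to list the indicators of all but one outcome, so that $p$ is the distribution itself. Reports lie in the interval $I=\Gamma(K)$.

Let $\Gamma_r=\{p\in K:\Gamma(p)=r\}$. Its *Zariski closure* $Z_r\subseteq\mathbb R^n$ is the common zero set of all polynomials that vanish on $\Gamma_r$. Thus $p\in Z_r$ means that no polynomial equation for the level $r$ can rule out $p$.

**Definition 2 (Base point).** A point $p\in K$ is a *base point* if $p\in Z_r$ for infinitely many $r$. We write $\mathcal B$ for the set of base points.

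### 3.1 Base points are the only obstacle

**Theorem 3 (Characterization).** *Assume (A1). Then $\Gamma$ is elicited by a bounded loss with finitely many observations if and only if $\mathcal B=\emptyset$. More precisely:*

*(a) There are a bounded multi-observation loss that is Lipschitz in the report, a positive integer $M$, and a polynomial $\omega\ge0$ that is positive on $K\setminus\mathcal B$, such that*
$$L(r,P)-L(\Gamma(p),P)\ \ge\ \omega(p)\,|r-\Gamma(p)|^M\qquad\text{for all }r\in I,\ P\in\mathcal P.\tag{2}$$

*(b) If a bounded multi-observation loss is consistent for $\Gamma$ and $\mathbb E_P\phi\in\mathcal B$, then the minimizers of $L(\cdot,P)$ include an open interval.*

*(c) If every level set lies in the zero set of a nonzero polynomial, then $\mathcal B$ has Lebesgue measure zero. Otherwise $\mathcal B=K$.*

**Proof Sketch.** For (b), think of finite $\mathcal Y$ and a smooth loss. The polynomial $\partial_rL(r,\cdot)$ vanishes on $\Gamma_r$, hence on $Z_r$. A base point turns out to lie in $Z_r$ for all but countably many $r$, so its expected loss is flat.

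For (a), we first find, locally in $r$, an equation $Q(\Gamma(p),p)=0$ that is polynomial in $p$. Factor it as $Q=(r-\Gamma)R$. Then $QR=(r-\Gamma)R^2$ has the sign we want for $\partial_rL$. However, $R$ is not polynomial in $p$. Approximating it uniformly is not enough, because the advantage of the true root tends to zero as a spurious root approaches it.

We therefore write $R=\sum_ja_jW_j$, where the $a_j$ are continuous and the $W_j$ are polynomials in $p$ that become as small as $R$ when roots collide. Such $W_j$ exist because $R$ is integral over the ideal $(\partial_rQ)$ modulo $Q$. Approximating only the $a_j$ then changes the excess loss by a small *relative* error. The full proof is in §B. ∎

### 3.2 Consequences

Suppose $\mathcal B=\emptyset$, and let $\mathcal D_x\in\mathcal P$ be the conditional distributions in a regression problem. By (2), every $I$-valued hypothesis $f$ satisfies
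$$\mathbb E\,|f(X)-\Gamma(\mathcal D_X)|^M\ \le\ \frac{\mathbb E\big[L(f(X),\mathcal D_X)-L(\Gamma(\mathcal D_X),\mathcal D_X)\big]}{\min_K\omega}.$$
When the hypothesis class contains the true statistic, excess risk bounds therefore become estimation guarantees.

The condition $\mathcal B=\emptyset$ is often immediate.

**Corollary 4 (Radicals).** *Assume (A1), and suppose $Q(\Gamma(p),p)=0$ on $K$ for a polynomial $Q(r,p)$ whose leading coefficient in $r$ has no zero on $K$. Then a bounded Lipschitz multi-observation loss elicits $\Gamma$. This covers every $\Gamma$ built from rational functions whose denominators have no zero on $K$ by taking sums, products, and roots of strictly positive quantities.*

**Proof.** If $p\in Z_r$ then $Q(r,p)=0$, which holds for only finitely many $r$. The listed expressions are analytic and are integral over the ring of such rational functions. Clearing denominators gives $Q$. ∎

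The next example shows the relative-error idea explicitly, in a case where compactness is not needed.

**Example 5 (Sharpe ratio).** Let $t=\mu/\sigma$, $g=\mathbb E|Y_1-Y_2|$ and $\kappa=g/\sigma$. Consider the five-observation loss with
$$\partial_rL=(\sigma^2r^2-\mu^2)(\sigma^2r+\mu g)=\sigma^4(r^2-t^2)(r+\kappa t).$$
The ideal second factor would be $R=\sigma^2(r+t)$. Our error is proportional to the gap between the roots $\pm t$. With $u=r+t$, integration gives
$$L(r,P)-L(t,P)=\tfrac1{12}\sigma^4(r-t)^2\,(3u^2+4\kappa ut+4\kappa t^2).$$
The quadratic form is positive definite for $0<\kappa<3$, and $0<\kappa\le\sqrt2$ always holds. So this loss elicits $\mu/\sigma$ on all distributions with $0<\sigma<\infty$.

**Example 6 (A base point).** Let $\Gamma=\mu/(\sigma+\varepsilon)$ with $0<\varepsilon<1$, on the distributions on $[-1,1]$ with variance at least $\varepsilon^2/2$. Assumption (A1) holds with $p=(\mu,\nu)$, where $\nu=\mathbb EY^2$. For $r\ne0$ in the interior of $I$, the level set contains an arc of the parabola
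$$(\mu-r\varepsilon)^2=r^2(\nu-\mu^2),$$
so $Z_r$ contains the whole parabola. All these parabolas pass through $(0,\varepsilon^2)\in K$. Hence no bounded loss elicits $\Gamma$ with any number of observations, even though its level sets lie on conics. In contrast, Corollary 4 applies to $\mu/\sqrt{\sigma^2+\varepsilon^2}$.

## 4. The Upper Confidence Bound

Fix $\lambda>0$ and let $\mathrm{ucb}_\lambda=\mu+\lambda\sigma$. Corollary 4 applies when outcomes are bounded and the variance is bounded below. Here the true root is always the larger one, and this lets us remove both restrictions.

**Theorem 7 (The UCB needs exactly three observations).** *With reports in $\mathbb R$, the loss*
$$\ell(r,y_1,y_2,y_3)=\int_0^r e^s\,(s-y_3)\Big[(s-y_1)(s-y_2)-\tfrac{\lambda^2}2(y_1-y_2)^2\Big]\,ds$$
*elicits $\mathrm{ucb}_\lambda$ on all distributions with finite variance. No two-observation loss elicits $\mathrm{ucb}_\lambda$, even on the distributions supported on three given points.*

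**Proof of the first claim.** Let $q(s)=(s-\mu)^2-\lambda^2\sigma^2$ and $t=\mu+\lambda\sigma$. By independence,
$$\partial_rL(r,P)=e^r(r-\mu)q(r)=\tfrac14e^r\,(q^2)'(r).$$
This is positive for $r>t$. For $r<t$, integration by parts and $q(t)=0$ give
$$L(r,P)-L(t,P)=\tfrac14e^rq(r)^2+\tfrac14\int_r^te^sq(s)^2\,ds>0.\qquad∎$$

Without the weight $e^s$, the two roots would tie. The increasing weight breaks the tie in favor of the larger one. The lower bound, proved in §C, assumes no regularity of the loss.

## 5. Comparison to Single-Observation Losses

With one observation, and under regularity conditions, an elicitable real-valued property is identifiable (Steinwart et al., 2014) and admits a convex loss (Finocchiaro and Frongillo, 2018). With several observations, spurious roots force spurious stationary points.

**Proposition 8.** *For every $m$, no $m$-observation loss that is convex in the report elicits $\mathrm{ucb}_\lambda$ on the distributions supported on three given points.*

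The single-observation criterion also needs only continuity of the property. Ours does not extend that far. Parametrize a small cube of distributions on five outcomes affinely by $(w,x,y,z)\in[-1,1]^4$.

**Proposition 9.** *The continuous property $\max\{w,\min\{x,y,z\}\}$ has no base point, but no loss elicits it with finitely many observations.*

Both proofs are in §C. The second uses the four-point sign obstruction to polynomial separation, which is classical in real algebraic geometry (see Andradas et al., 1996).

## 6. Conclusion and Future Work

For analytic statistics and bounded losses, the absence of base points plays the role that convex level sets play for one observation. Our general construction gives no explicit bound on the number of observations or on the exponent $M$. Such bounds would be useful, since Theorem 7 shows that the number of observations can exceed the degree of the level sets. We also leave open the characterization for unbounded losses, for vector-valued properties, and for piecewise analytic properties, where Proposition 9 gives a second obstacle.

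## Appendix A. Tools from geometry and algebra

A set or map is *definable* if it is given by a first-order formula in polynomials and restrictions of analytic functions to compact polytopes. This is the o-minimal structure $\mathbb R_{\mathrm{an}}$.

**Fact 10** (van den Dries, 1986; van den Dries and Miller, 1996).

1. A definable subset of $\mathbb R$ is a finite union of points and intervals. By Sard's theorem, a definable analytic function therefore has finitely many critical values.
2. The fibers of a definable real-valued function have a bounded number of connected components. If its domain has dimension at most $k$, then all but finitely many fibers are empty or have dimension less than $k$.
3. A definable family of nonempty sets has a definable selection.
4. A definable function $f$ of one variable is $C^1$ outside a finite set. If it is defined on $(0,\eta)$, then $t^af(t^k)$ extends analytically to $t=0$ for some integers $a\ge0$ and $k\ge1$.

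An element $x$ of a ring $T$ is *integral* over the ideal $yT$ if
$$x^k+b_1yx^{k-1}+\dots+b_ky^k=0$$
for some $k\ge1$ and $b_i\in T$. These elements form an ideal, the integral closure $\overline{yT}$.

**Fact 11** (Swanson and Huneke, 2006, Chapters 1 and 19; Stacks Project, Tags 00MC and 07QW).

1. Integral closure commutes with localization.
2. If $T$ is an excellent local ring with completion $\hat T$, then $\overline{y\hat T}=\overline{yT}\,\hat T$.
3. Localizations of finitely generated algebras over a discrete valuation ring of characteristic zero are excellent.
4. The completion of a Noetherian local ring $T$ is faithfully flat. Hence $\mathfrak a\hat T\cap T=\mathfrak a$ and $\mathfrak a\hat T\cap\mathfrak b\hat T=(\mathfrak a\cap\mathfrak b)\hat T$ for all ideals $\mathfrak a,\mathfrak b$.

## Appendix B. Proof of Theorem 3

Choose a bounded open convex polytope $U\supset K$ such that $\Gamma$ is analytic near its closure. Then $\Gamma|_U$ is definable, and its level sets are nowhere dense. Let $v_D(p)$ be the vector of monomials of degree at most $D$. A *simplex* always has full dimension.

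### B.1 A dichotomy

**Lemma 12.** *Let $p_0\in K$.*

*(i) If $p_0\notin\mathcal B$, there is a $D$ such that, for all but finitely many $r\in\mathbb R$, some polynomial of degree at most $D$ vanishes on $U\cap\Gamma^{-1}(r)$ and equals $1$ at $p_0$.*

*(ii) If $p_0\in\mathcal B$, then for every $D$ and every simplex $S\subseteq K$, we have $v_D(p_0)\in\operatorname{span}v_D(\Gamma_r\cap S)$ for all but finitely many $r\in\Gamma(S)$.*

**Proof.** The vector fields $(\partial_i\Gamma)\partial_j-(\partial_j\Gamma)\partial_i$ span the tangent space of the level hypersurface at each regular point. Let $E_D(x)$ be the span of $v_D(x)$ and of all iterated derivatives of $v_D$ along these fields, evaluated at $x$. By analyticity, a polynomial $\langle c,v_D\rangle$ vanishes on the level hypersurface near a regular point $x$ exactly when $c\perp E_D(x)$.

Let $k_D$ and $k_D'$ be the maxima over $x\in U$ of $\dim E_D(x)$ and $\dim(E_D(x)+\mathbb Rv_D(p_0))$. Choose minors witnessing these two ranks, and let $g_D$ be their product times $|\nabla\Gamma|^2$. This function is analytic, definable and not identically zero. Both maxima are attained wherever $g_D\ne0$.

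By Fact 10, all but finitely many $r$ have two properties: $r$ is a regular value of $\Gamma|_U$, and the points with $g_D\neq0$ are dense in $U\cap\Gamma^{-1}(r)$. Call such $r$ *ordinary*.

Suppose $k_D'>k_D$ for some $D$, and let $r$ be ordinary. Each component of $U\cap\Gamma^{-1}(r)$ is a connected analytic manifold containing a point $x$ with $v_D(p_0)\notin E_D(x)$. So some polynomial of degree at most $D$ vanishes on that component and equals $1$ at $p_0$. The number of components is bounded, so the product of these polynomials gives the conclusion of (i). In particular $p_0\notin\mathcal B$.

Suppose instead that $k_D'=k_D$ for every $D$. An ordinary $r$ in the interior of $\Gamma(S)$ is attained in the interior of $S$, and hence at an interior point $x$ with $g_D(x)\ne0$. Then
$$v_D(p_0)\in E_D(x)\subseteq\operatorname{span}v_D(\Gamma_r\cap S),$$
which is the conclusion of (ii). Taking all $D$ together, $p_0\in Z_r$ for all but countably many $r$ in the nondegenerate interval $\Gamma(S)$. So $p_0\in\mathcal B$. ∎

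### B.2 Proof of part (b)

Let a bounded $m$-observation loss be consistent for $\Gamma$, and let $P_0$ have mean vector $p_0\in\mathcal B$. Choose $P_1,\dots,P_n\in\mathcal P$ whose mean vectors, together with $p_0$, are the vertices of a simplex $S$. Parametrize the mixtures of $P_0,\dots,P_n$ by $p\in S$.

On these mixtures $L(r,p)=\langle c(r),v_m(p)\rangle$, with $c$ bounded. So the functions $L(r,\cdot)$ are uniformly Lipschitz on $S$, and $G(p)=\min_rL(r,p)=L(\Gamma(p),p)$ is Lipschitz.

By Lemma 12(ii) and Fact 10, there is a finite set $F$, containing the endpoints of $\Gamma(S)$, such that for $s\in\Gamma(S)\setminus F$,
$$v_m(p_0)=\sum_j\beta_j(s)\,v_m(x_j(s)),\qquad x_j(s)\in\Gamma_s\cap S.$$
Here the sum has a fixed finite length and the $\beta_j,x_j$ are $C^1$. It follows that
$$f(s):=L(s,p_0)=\sum_j\beta_j(s)\,G(x_j(s))$$
is locally Lipschitz on $\Gamma(S)\setminus F$, and that
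$$f(r)-f(s)=\sum_j\beta_j(s)\big[L(r,x_j(s))-G(x_j(s))\big].$$

For almost every $r$, all the functions $G\circ x_j$ are differentiable at $r$. Each bracket is then a nonnegative function of $s$ that vanishes and is differentiable at $s=r$, so it is $o(|s-r|)$. Hence $f'=0$ almost everywhere, and $f$ is constant on each of the finitely many intervals of $\Gamma(S)\setminus F$.

Since $\Gamma^{-1}(F)$ is nowhere dense, we can take $p_k\to p_0$ in $S$ with all $\Gamma(p_k)$ in one of these intervals. The value of $f$ on that interval is
$$L(\Gamma(p_k),p_0)\le G(p_k)+C|p_k-p_0|\longrightarrow G(p_0).$$
Every report in the interval is therefore optimal for $P_0$. ∎

### B.3 Local equations

Part (a) is trivial if $\mathcal B=K$, so assume $\mathcal B\ne K$. In this subsection and the next, we fix a report in $I$ and translate it to $0$.

Let $A=\mathbb R\{r\}[p]$ be the ring of polynomials in $p$ whose coefficients are convergent power series in $r$. It is a Noetherian unique factorization domain. Primes denote derivatives in $r$.

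**Lemma 13.** *There is a squarefree $Q\in A$, not divisible by $r$, such that $Q(\Gamma(p),p)=0$ for all $p\in U$ with $|\Gamma(p)|$ sufficiently small, and $Q(\cdot,p)\not\equiv0$ for all $p\in K\setminus\mathcal B$.*

**Proof.** The elements of $A$ with the stated vanishing property form an ideal $\mathfrak q$. Fix $p_0\in K\setminus\mathcal B$. For small $r>0$, select definably the coefficient vector $c(r)$ of a polynomial from Lemma 12(i). For suitable $a$ and $k$, the function
$$H(t,p)=t^a\langle c(t^k),v_D(p)\rangle$$
is analytic at $t=0$, and $H(t,p_0)=t^a$.

The product $\prod_{\zeta^k=1}H(\zeta t,p)$ has real coefficients and is a series in $t^k$. Write it as $Q^+(t^k,p)$ with $Q^+\in A$. Then $Q^+(r,\cdot)$ vanishes on $U\cap\Gamma^{-1}(r)$ for small $r>0$, and $Q^+(r,p_0)=\pm r^a$. Construct $Q^-$ in the same way for $r<0$. Then $rQ^+Q^-$ belongs to $\mathfrak q$ and is not identically zero at $p_0$.

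Consequently, the sum of the squares of a finite set of generators of $\mathfrak q$ is not identically zero at any point of $K\setminus\mathcal B$. Remove its repeated factors and any factor $r$. The first operation preserves the zero set. The second preserves the vanishing property by continuity, because $\Gamma^{-1}(0)$ is nowhere dense. ∎

For small $\eta>0$, the quotient $R=Q/(r-\Gamma(p))$ is analytic on $(-\eta,\eta)\times U$. Write
$$Q(r,p)=\sum_{i=1}^l e_i(p)\varphi_i(r),\qquad N(p)=\Big(\sum_i|e_i(p)|^2\Big)^{1/2},$$
with real polynomials $e_i$ and linearly independent $\varphi_i\in\mathbb R\{r\}$. Then $N(p)=0$ exactly when $Q(\cdot,p)\equiv0$. In particular, $N>0$ on $K\setminus\mathcal B$.

### B.4 Approximation with relative error

Let $\mathfrak e=(e_1,\dots,e_l)\subseteq A$. Let $\mathfrak j\subseteq A$ be the preimage of the integral closure of $(Q')$ in $A/(Q)$. Fix finitely many generators $W_j$ of $\mathfrak e\cap\mathfrak j$. The use of $Q'$ is suggested by its classical role as a universal denominator on the hypersurface $Q=0$.

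**Lemma 14.** *For some $\eta>0$, there are continuous functions $a_j$ with $R=\sum_ja_jW_j$ on $[-\eta,\eta]\times K$.*

**Proof.** Fix $p_0\in K$, and let $\mathcal O$ be the ring of real analytic germs at $(0,p_0)$. It suffices to show that $R\in(\mathfrak e\cap\mathfrak j)\mathcal O$. Compactness and a partition of unity in $p$ then give the lemma.

If $\Gamma(p_0)\ne0$, then $R\in Q\mathcal O$ and $Q\in\mathfrak e\cap\mathfrak j$. So suppose $\Gamma(p_0)=0$. First,
$$R=\sum_ie_i(p)\,\frac{\varphi_i(r)-\varphi_i(\Gamma(p))}{r-\Gamma(p)}\in\mathfrak e\mathcal O.$$
Second, $Q'=R+(r-\Gamma)R'$, and so
$$R^2-Q'R=-QR'.\tag{3}$$

Let $\mathfrak m=(r,p-p_0)\subset A$. The rings $A_{\mathfrak m}$ and $\mathcal O$ have the same completion, $\hat{\mathcal O}=\mathbb R[[r,p-p_0]]$. The local ring $T=A_{\mathfrak m}/(Q)$ is excellent, because $\mathbb R\{r\}$ is a discrete valuation ring of characteristic zero. By (3), $R$ is integral over $(Q')$ in $\hat T=\hat{\mathcal O}/(Q)$. Fact 11(1,2) gives $R\in\mathfrak j\hat{\mathcal O}$.

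Now Fact 11(4) for $A_{\mathfrak m}$ gives $R\in(\mathfrak e\cap\mathfrak j)\hat{\mathcal O}$. The same fact for $\mathcal O$ gives $R\in(\mathfrak e\cap\mathfrak j)\mathcal O$. ∎

**Lemma 15.** *There are $0<\rho\le\min\{\eta,1/2\}$, a constant $C$ and a positive integer $M$ with the following properties. Let $p\in K$ have $N(p)>0$, and let $W$ be one of the $W_j$.*

*(i) For $|s|\le\rho$, we have $|Q(s,p)|+|W(s,p)|\le CN(p)$.*

*(ii) For every interval $J\subseteq[-\rho,\rho]$ having $\Gamma(p)$ as an endpoint,*
$$N(p)^2|J|^M+\int_J|QW|\,ds\ \le\ C\int_J|QR|\,ds.$$

**Proof.** Below, $c$ and $C$ denote positive constants independent of $p$ and $J$.

Only finitely many power series occur in $Q$, in the $W_j$, and in the identities expressing $W_j\in\mathfrak e\cap\mathfrak j$. Take $\rho$ so small that all of them converge near the complex disc $|z|\le4\rho$. On this disc, and for $p$ in a bounded complex neighborhood of $K$, these identities give
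$$|Q|+|W|\le CN(p),\qquad\text{and}\qquad |W|\le C|Q'|\ \text{ wherever }Q=0.\tag{4}$$
This proves (i).

*Generic roots are simple.* By Gauss's lemma, $Q$ is squarefree over the fraction field of $\mathbb R\{r\}$. Therefore $Q(z,\cdot)$ is nonzero and squarefree for all small complex $z\ne0$. To see this, change $p$ linearly so that the leading coefficient in $p_1$ depends only on $r$, and specialize this coefficient and the discriminant in $p_1$. Shrink $\rho$ so that this holds for $0<|z|\le4\rho$.

The set $\{z\ne0,\ Q=0,\ \nabla_pQ=0\}$ then has complex dimension at most $n-1$, so its projection to $\mathbb C^n$ is null. The rest of $\{z\neq0,\ Q=0\}$ is a manifold, on which the zeros of $Q'$ are critical points of the projection. Also $Q(0,\cdot)\not\equiv0$. By Sard's theorem, $Q(\cdot,p)$ has only simple zeros in $|z|<4\rho$ for almost every complex $p$.

*A pointwise bound.* Put $q=Q(\cdot,p)/N(p)$ and $w=W(\cdot,p)/N(p)$. Then $q=\sum_iu_i\varphi_i$ for a unit vector $u\in\mathbb C^l$. Each such function has no zero on some circle $|z|=\tau\in[2\rho,3\rho]$, and the same circle works for nearby $u$.

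By compactness of the unit sphere, we can choose the circle so that $|q|\ge c$ on it and the zeros $t_1,\dots,t_k$ inside it, counted with multiplicity, number at most a constant $k_0$. Since $q'$ is bounded, these zeros stay a fixed distance from the circle. The maximum principle, applied to $q/\prod_i(z-t_i)$ and its reciprocal, gives
$$c\prod_i|s-t_i|\le|q(s)|\le C\prod_i|s-t_i|\qquad(|s|\le\rho).\tag{5}$$

When the zeros are simple and $q(s)\ne0$, the residue theorem gives
$$\frac{w(s)}{q(s)}=\sum_i\frac{w(t_i)}{q'(t_i)(s-t_i)}+\frac1{2\pi\mathrm i}\oint_{|z|=\tau}\frac{w(z)\,dz}{q(z)(z-s)}.$$
With (4), this yields
$$|w(s)|\le C|q(s)|\Big(1+\sum_i\frac1{|s-t_i|}\Big).\tag{6}$$
The zeros vary continuously with $p$. Approximating by generic complex $p$ therefore extends (6) to the case of multiple zeros.

*Integration.* Label the zeros so that $t_1=\Gamma(p)$. Put $h=|J|\le1$ and
$$\Pi=\prod_{i\ge2}(h+|t_i-t_1|)\ \ge\ h^{k_0-1}.$$
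For $s\in J$, every product of $k-1$ of the factors $|s-t_i|$ is at most $\Pi$. So (5) and (6) give $|q|\le Ch\Pi$ and $|w|\le C\Pi$ on $J$. Hence $\int_J|qw|\le Ch^2\Pi^2$.

On a subset of $J$ of measure at least $h/2$, we have $|s-t_i|\ge h/(4k_0)$ for all $i$. On that subset,
$$h+|t_i-t_1|\le2h+|s-t_i|\le(8k_0+1)|s-t_i|.$$
By (5),
$$\frac1{N(p)^2}\int_J|QR|\,ds=\int_J\frac{q(s)^2}{|s-t_1|}\,ds\ \ge\ c\,h^2\Pi^2\ \ge\ c\,h^{2k_0}.$$
This proves (ii) with $M=2k_0$. ∎

### B.5 Proof of parts (a) and (c)

Carry out §B.3 and §B.4 around every report in $I$. Choose finitely many of the resulting open intervals $I_\alpha$, of radii $\rho_\alpha$, that cover $I$. We index the corresponding objects by $\alpha$. Let $M$ be the largest of their exponents, and set
$$\chi_\alpha(s)=\operatorname{dist}(s,\mathbb R\setminus I_\alpha)^M,\qquad\omega=\prod_\alpha N_\alpha^2,\qquad\omega_\alpha=\prod_{\beta\ne\alpha}N_\beta^2.$$
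For real $p$, both $\omega$ and $\omega_\alpha$ are polynomials, and $\omega>0$ on $K\setminus\mathcal B$.

By the Weierstrass theorem, choose polynomials $\tilde a_{\alpha j}(s,p)$ within $\epsilon$ of $a_{\alpha j}$ on $\overline{I_\alpha}\times K$. Define
$$V^0=\sum_\alpha\chi_\alpha\omega_\alpha Q_\alpha R_\alpha,\qquad V=\sum_\alpha\chi_\alpha\omega_\alpha Q_\alpha\sum_j\tilde a_{\alpha j}W_{\alpha j},$$
where each summand is zero outside $I_\alpha$. The function $V$ is a polynomial in $p$ with coefficients continuous in $s$. By (1),
$$L(r,p)=\int_{\min I}^rV(s,p)\,ds$$
is the expectation of a bounded multi-observation loss that is Lipschitz in $r$.

If $\omega(p)=0$, then some $N_\beta(p)=0$. In that case $Q_\beta(\cdot,p)\equiv0$ and $\omega_\alpha(p)=0$ for $\alpha\ne\beta$. So $V(\cdot,p)\equiv0$, and (2) holds.

Now let $\omega(p)>0$. Let $J$ be the interval between $\Gamma(p)$ and $r$, and put $h=|J|$. Every summand of $V^0$ is a nonnegative multiple of $s-\Gamma(p)$, so
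$$\Lambda:=\int_{\Gamma(p)}^rV^0\,ds=\sum_\alpha\omega_\alpha\int_J\chi_\alpha|Q_\alpha R_\alpha|\,ds.$$
The constants below do not depend on $p$, $r$ or $\epsilon$.

*Lower bound on $\Lambda$.* There is a $\delta>0$ such that each point of $I$ is at distance at least $2\delta$ from the complement of some $I_\alpha$. Choose such an $\alpha$ for $\Gamma(p)$. Apply Lemma 15(ii) to the subinterval of $J$ that starts at $\Gamma(p)$ and has length $\min\{h,\delta\}$. There $\chi_\alpha\ge\delta^M$. Since $h\le|I|$, we obtain
$$\Lambda\ge c\,\omega(p)h^M.\tag{7}$$

*The approximation error.* We claim that for all $\alpha$ and $j$,
$$\omega_\alpha\int_J\chi_\alpha|Q_\alpha W_{\alpha j}|\,ds\le C\Lambda.\tag{8}$$
Suppose some point of $J$ is within distance $h$ of the complement of $I_\alpha$. Then $\chi_\alpha\le(2h)^M$ on $J$. By Lemma 15(i), the left side of (8) is at most $C\omega(p)h^M$, and (7) applies.

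Otherwise $J\subset I_\alpha$ and $\max_J\chi_\alpha\le2^M\min_J\chi_\alpha$. Then Lemma 15(ii) bounds the left side of (8) by a constant times the $\alpha$ term of $\Lambda$. This proves the claim.

Summing (8) gives $\int_J|V-V^0|\le C\epsilon\Lambda$. Choose $\epsilon$ with $C\epsilon\le1/2$. Then
$$L(r,p)-L(\Gamma(p),p)\ge\tfrac12\Lambda\ge\tfrac c2\,\omega(p)h^M.$$
Rescaling $\omega$ proves (a).

For (c), suppose first that $\mathcal B\ne K$. By (a) and (b), $\mathcal B$ lies in the zero set of the nonzero polynomial $\omega$, so it is null. Also, Lemma 13 at any $r_0\in I$ gives a nonzero polynomial $Q(r_0,\cdot)$ that vanishes on $\Gamma_{r_0}$.

Suppose instead that $\mathcal B=K$. Fix a simplex $S$, and apply Lemma 12(ii) to every degree and every point of a countable dense subset of $K$. For all but countably many $r\in\Gamma(S)$, the set $Z_r$ contains this dense subset. So no nonzero polynomial vanishes on $\Gamma_r$. This proves (c). ∎

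## Appendix C. Proofs of lower bounds

For the first two proofs, fix outcomes $y_0<y_1<y_2$ and let $\Gamma=\mathrm{ucb}_\lambda$. Use $p=(\mu,\nu)$, with $\nu=\mathbb EY^2$, as affine coordinates on the simplex. Put
$$q_s(p)=(s-\mu)^2-\lambda^2(\nu-\mu^2).$$
Each $s\in(y_0,y_1]$ is attained by $\Gamma$ at an interior point, where $\partial_\nu\Gamma>0$. Near that point, $\Gamma_s$ is an arc of the parabola $q_s=0$. A polynomial that vanishes on this arc is divisible by $q_s$.

### C.1 Proof of the second claim of Theorem 7

Suppose a two-observation loss elicits $\Gamma$. For attained values $r<r'$, let $\Delta_{r,r'}=L(r',\cdot)-L(r,\cdot)$. This polynomial has degree at most two. It is positive on $\Gamma_r$ and negative on $\Gamma_{r'}$. Fix a norm on such polynomials. We claim that, for $s\in(y_0,y_1]$,
$$\frac{\Delta_{r,r'}}{\|\Delta_{r,r'}\|}\longrightarrow\frac{q_s}{\|q_s\|}\qquad\text{as }r,r'\to s\text{ with }r<r'.\tag{9}$$

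Consider the line of constant $\mu$ through any point of the arc. It eventually contains a point of $\Gamma_r$ and, at a larger $\nu$, a point of $\Gamma_{r'}$, both converging to that point of the arc. So any limit point $\Delta$ of the normalized polynomials vanishes on the arc. By the mean value theorem, it also satisfies $\partial_\nu\Delta\le0$ there. Since $\deg\Delta\le2$ and $\partial_\nu q_s=-\lambda^2$, it is a positive multiple of $q_s$. This proves (9).

Let $\delta_0$ and $\delta_1$ be the point masses at $y_0$ and $y_1$. For $s<y_1$ we have $q_s(\delta_1)=(s-y_1)^2>0$. By (9), $L(\cdot,\delta_1)$ is strictly increasing near every point of $(y_0,y_1)$, and hence on that whole interval.

Now take $s=r'=y_1$ and let $r\uparrow y_1$. Since $q_{y_1}(\delta_0)>0$, (9) gives, for some $c>0$,
$$c\,\|\Delta_{r,y_1}\|\le\Delta_{r,y_1}(\delta_0)\le L(y_1,\delta_0)-L(y_0,\delta_0).$$
So these norms are bounded. Since $q_{y_1}(\delta_1)=0$, (9) now gives $L(r,\delta_1)\to L(y_1,\delta_1)$. With the monotonicity above, $L(r,\delta_1)<L(y_1,\delta_1)$ for all $r\in(y_0,y_1)$. This contradicts $\Gamma(\delta_1)=y_1$. ∎

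### C.2 Proof of Proposition 8

Suppose such a loss exists. The coefficients of $L(r,\cdot)$ are linear combinations of its values at finitely many distributions, and these values are convex in $r$. So the coefficients are all differentiable at some $s\in(y_0,y_1)$. The polynomial $\partial_rL(s,\cdot)$ vanishes on $\Gamma_s$, and hence wherever $q_s=0$.

By the intermediate value theorem, some mixture $p$ of the point masses at $y_0$ and $y_1$ has $\mu-\lambda\sigma=s$ and $\sigma>0$. Then $q_s(p)=0$, so $s$ is a stationary point of the convex function $L(\cdot,p)$. It is therefore a minimizer, although $s<\Gamma(p)$. ∎

### C.3 Proof of Proposition 9

The polynomial $(r-w)(r-x)(r-y)(r-z)$ vanishes on $\Gamma_r$. So each point lies in at most four of the sets $Z_r$.

Suppose an $m$-observation loss elicits $\Gamma$. For $0<\delta<1$, let $\Delta(x,y)$ be the restriction of $L(\delta,\cdot)-L(0,\cdot)$ to $w=0$, $z=\delta$. For $(x,y)\in[\delta,1]^2$, the property equals $\delta$ at $(x,y)$ and equals $0$ at its three reflections in the axes. Hence
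$$\Delta(x,y)\,\Delta(-x,y)\,\Delta(x,-y)\,\Delta(-x,-y)<0.\tag{10}$$

The polynomial $\Delta$ has at most $k=(m+1)^2$ nonzero terms. In the coordinates $(\log x,\log y)$, two given terms have absolute values within a factor $k$ of each other only on a strip of width at most $2\log k$. If $\delta$ is small enough in terms of $m$, then $k^2$ such strips cannot cover the square $[\log\delta,0]^2$.

At an uncovered point, one term exceeds the sum of the absolute values of the others. It determines the sign of all four factors in (10). But the product of the four values of a single monomial is positive, a contradiction. ∎
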